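\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\one}{\mathbf 1}
\newcommand{\jw}{\mathrm j\omega}
\newcommand{\yosc}{y_{\mathrm{osc}}}
\newcommand{\yr}{y_{\mathrm r}}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Synchronization of Nonlinear Circuits with Unbounded Gain in Strongly Coupled Lossy Networks with Nonuniform Lines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A condition is derived for global asymptotic synchronization of identical nonlinear circuits coupled through a dynamic linear electrical network. It applies when: i) each circuit is a parallel connection of a capacitance $C$, an optional inductor, a stable strictly proper admittance, and a nonlinear conductance whose slope is at least $-\alpha$; and ii) the network has lossy resistive-inductive branches with time constants at most $\tau$, and it draws identical currents from identical terminal voltages. If $\alpha\tau<C$, the circuits synchronize whenever the algebraic connectivity exceeds an explicit, though very conservative, threshold. The threshold is independent of the number of circuits and of the topology, and it depends on the nonlinearity only through $\alpha$. Neither a finite gain nor uniform line characteristics are required. For Van der Pol and dead-zone oscillators, such a threshold exists if and only if $\alpha\tau<C$. The proof uses a nonquadratic storage function built from the heat flow of a Kron-reduced Laplacian. For circuits with finite gain, we also give a frequency-domain test that applies to nonuniform lines at moderate coupling.
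\end{abstract}

\section{Introduction}

\IEEEPARstart{N}{etworks} of nonlinear circuits arise in oscillator arrays, in chaotic communications, and in power systems whose inverters emulate oscillators. The lines in these networks store energy, and their dynamics can decide whether the circuits synchronize. Dhople, Johnson, D\"orfler, and Hamadeh~\cite{DJDH}, extending the analysis of star networks in~\cite{JDHK}, gave a global synchronization condition for arbitrary topologies. In their setting, each circuit is a passive impedance $z_{\mathrm{osc}}$ in parallel with a current source $-g(v)$ of finite gain $\sigma=\sup|g'|$, and the Kron-reduced admittance matrix is $y_{\mathrm{series}}(s)L$ for a real Laplacian $L$. Their main result~\cite[Theorem~2]{DJDH} guarantees synchronization if
\begin{equation}
\left\|\frac{z_{\mathrm{osc}}}{1+z_{\mathrm{osc}}\,y_{\mathrm{series}}\,\lambda_j}\right\|_\infty\sigma<1
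\label{eq:old}
\end{equation}
for every nonzero eigenvalue $\lambda_j$ of $L$. The first hypothesis excludes the Van der Pol oscillator, as noted in~\cite{DJDH}. The second excludes generic networks whose lines have different time constants. This paper removes both hypotheses for strongly coupled networks of lossy resistive-inductive lines.

Unbounded slopes cause no difficulty when the coupling is resistive, because passivity arguments let the network conductance dominate the negative conductance of the circuits~\cite{StanSepulchre,SAS}; see~\cite{Su} for recent work with memoryless nonlinear couplings. The conductance of an inductive line, however, vanishes at high frequency, no matter how short the line is. Sinha, D\"orfler, Johnson, and Dhople synchronize Li\'enard oscillators over $RL$ lines by changing the circuits: they feed back the derivative of the output current in uniform networks~\cite{Sinha16}, and add an output filter in nonuniform ones~\cite{Sinha18}. T\^orres, Hespanha, and Moehlis~\cite{THM} give passivity conditions for symmetric dynamic networks. Gro\ss{} \emph{et al.}~\cite{Gross} treat a specific planar oscillator under uniform line time constants and a separation of time scales. Results for nonuniform dynamic edges are available for linear agents~\cite{Tuna,WCQ}. We know of no earlier global result for unmodified Van der Pol circuits in general $RL$ networks.

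Our main result, Theorem~\ref{thm:main}, assumes only a lower bound $-\alpha$ on the slope of the net nonlinear conductance. If the line time constants are at most $\tau$ and the terminal capacitance satisfies $C>\alpha\tau$, then a single threshold on the algebraic connectivity serves every such nonlinearity, every network size, and every topology. Shunt branches are allowed if they preserve synchronous operation. Theorem~\ref{thm:sharp} shows that the bound $C/\alpha$ on the time constants cannot be increased. The threshold is numerically very large, and lossless lines are not covered, so Theorem~\ref{thm:main} does not replace~\eqref{eq:old} where the latter applies. For finite gains, Theorem~\ref{thm:finite} extends~\eqref{eq:old} to nonuniform lossy lines without large constants.

The analysis draws on several known ideas. The differential coordinates and the use of Kron reduction follow~\cite{DJDH,Kron}. Adding a cross term to the energy is standard for damped wave equations~\cite{HZ}, and a condition analogous to $\alpha\tau<C$ appears in the theory of reaction-Cattaneo equations~\cite{Hillen}. Rearrangement inequalities are the usual source of multipliers for repeated monotone nonlinearities~\cite{WB,DAmato}. Integrating a function of two heat extensions is familiar from the Bellman function method~\cite{PV}. The new step is to clip the cross term, node by node and at each time of the heat flow, so that its gradient is dominated by an average of the voltage deviations. A rearrangement inequality then removes the nonlinearity from the estimate altogether.

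Section~\ref{sec:prelim} fixes notation, Section~\ref{sec:model} describes the circuits and the network, and Section~\ref{sec:problem} derives the differential system. Sections~\ref{sec:main} and~\ref{sec:finite} treat circuits without and with a gain bound. Section~\ref{sec:cases} applies the results to specific circuits, and Section~\ref{sec:end} lists open questions.

\section{Notation and Preliminaries}\label{sec:prelim}

Let $\one\in\mathbb R^N$ be the vector of ones, $\Pi=I-\frac1N\one\one\T$ the projector onto $\one^\perp$, and $\widetilde u=\Pi u$. The Euclidean norm is $\|u\|$, while $|u|$ is the vector of absolute values. Inequalities between vectors hold entrywise, $\preceq$ is the semidefinite order, $(\cdot)^\dagger$ is the pseudoinverse, and $(a)_+=\max\{a,0\}$. For a signal $u$, put $\|u\|_T^2=\int_0^T\|u(t)\|^2\dd t$.

All transfer functions are real rational. One is \emph{stable} if it has no pole in $\re s\ge0$. If $h$ is proper and stable, then $hu$ denotes its zero-state response to $u$. For scalar $h$, causality and Parseval's identity give
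\begin{equation}
\|hu\|_T\le\|h\|_\infty\|u\|_T,\qquad
\int_0^Tu\T(hu)\dd t\ge\inf_\omega\re h(\jw)\,\|u\|_T^2 .
\label{eq:parseval}
\end{equation}

By a \emph{Laplacian} we mean that of a connected undirected graph with positive weights. If $\Lambda$ is a Laplacian and $\rho\ge0$, then $\exp(-\rho\Lambda)$ is symmetric and entrywise nonnegative, with unit row sums.

Let the nodes of a Laplacian $L_{\mathcal A}$ be split into boundary nodes $\mathcal N$ and interior nodes $\mathcal I$. Its \emph{harmonic extension matrix} $E$ and its \emph{Kron reduction} $L$ are
\[
E=\begin{bmatrix}I\\-L_{\mathcal{II}}^{-1}L_{\mathcal{IN}}\end{bmatrix},\qquad L=E\T L_{\mathcal A}E .
\]
The matrix $E$ is row stochastic, and $L$ is again a Laplacian~\cite{Kron}. For every real or complex vector $\phi$ whose boundary part is $x$,
\begin{equation}
E\T L_{\mathcal A}\phi=Lx,\qquad x^*Lx\le\phi^*L_{\mathcal A}\phi ,
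\label{eq:dirichlet}
\end{equation}
with equality for $\phi=Ex$. In particular, increasing the weights increases $L$ in the semidefinite order.

\section{System of Coupled Nonlinear Circuits}\label{sec:model}

This section states the assumptions on the circuits and on the network. They are in force throughout the paper.

\subsection{Nonlinear Circuit Model}

Each of the $N\ge2$ identical circuits consists of a current source $-g(v)$ in parallel with a linear admittance
\begin{equation}
\yosc(s)=\frac1{z_{\mathrm{osc}}(s)}=Cs+G+\frac\beta s+\yr(s),
\label{eq:yosc}
\end{equation}
where $C>0$, $G\in\mathbb R$, $\beta\ge0$, and $\yr$ is stable and strictly proper. Every passive $z_{\mathrm{osc}}$ that vanishes at infinity and has no nonzero imaginary zeros is of this form. The function $g$ is continuous, and there is an $\alpha\ge0$ such that
\begin{equation}
h(v):=g(v)+(G+\alpha)v\quad\text{is nondecreasing.}
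\label{eq:slope}
\end{equation}
Thus the net conductance $Gv+g(v)$ has slope at least $-\alpha$. No upper bound is imposed. Chua's circuit, the dead-zone oscillator, and the Van der Pol oscillator all fit this model.

\subsection{Electrical Network Model}

The circuits are attached to the boundary nodes of a connected network, which may also have interior nodes and shunt branches to ground. We fix $\tau>0$ and $\kappa\ge1$ and require two properties.
\begin{enumerate}
\item[(A1)] Each branch $e$ has impedance $z_e(s)=\ell_es+r_e(s)$, where $r_e$ is proper and stable. There is an $R_e>0$ such that, for all $\omega$,
\[
0\le\ell_e\le\tau R_e,\qquad \re r_e(\jw)\ge R_e,\qquad |r_e(\jw)|\le\kappa R_e .
\]
\item[(A2)] The admittance matrix $Y(s)$ seen from the boundary nodes commutes with $\Pi$.
\end{enumerate}
Series $RL$ branches with arbitrary time constants in $[0,\tau]$ satisfy (A1) with $\kappa=1$. Larger $\kappa$ allows frequency-dependent losses. Property (A2) is property (P1) of~\cite{DJDH}. It says that identical terminal voltages draw identical currents, and it is automatic without shunt branches. We do not assume that $Y$ is normal, which is property (P2) of~\cite{DJDH}. Identical loads at the terminals may also be merged into $\yosc$, provided the sum retains the form~\eqref{eq:yosc}.

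Let $B$ be the oriented incidence matrix of the network. If there are shunt branches, ground is counted in $B$ as one more interior node. Let $L$ be the Kron reduction of $B\diag(1/R_e)B\T$, and let $\lambda_2>0$ be its smallest nonzero eigenvalue. Dividing all branch impedances by a common factor multiplies $\lambda_2$ by that factor and leaves $\tau$ and $\kappa$ unchanged.

Appendix~\ref{app:stable} shows that the transfer functions from the terminal voltages to the node potentials and branch currents are proper and stable, and that free responses of the network decay exponentially.

\section{Problem Statement and Differential System}\label{sec:problem}

We now write down the interconnection and pass to coordinates that measure voltage differences.

\subsection{Global Asymptotic Synchronization}

The terminal voltages $v$ and the inductor currents $i_{\mathrm L}$ obey
\begin{equation}
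C\dot v=-Gv-g(v)-i_{\mathrm L}-\yr v-Yv+p,\qquad \frac{\mathrm di_{\mathrm L}}{\mathrm dt}=\beta v ,
\label{eq:system}
\end{equation}
where $g$ acts entrywise and $i_{\mathrm L}\equiv0$ if $\beta=0$. The continuous signal $p$ collects the free responses of the network and of $\yr$, together with any external current. We assume $\widetilde p\in\mathcal L_2$, which covers all initial states and any forcing common to the circuits.

In state-space form, \eqref{eq:system} is an ordinary differential equation with continuous right-hand side. By~\eqref{eq:slope}, $v_ng(v_n)\ge v_ng(0)-(G+\alpha)v_n^2$, so solutions do not escape in finite time. We say that the circuits \emph{synchronize} if every solution satisfies
\begin{equation}
\lim_{t\to\infty}\widetilde v(t)=0 .
\label{eq:sync}
\end{equation}

\subsection{Separation of the Linear and Nonlinear Subsystems}

Let $\bar v=\frac1N\one\T v$, and define
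\[
x=\widetilde v,\qquad \xi=\Pi i_{\mathrm L},\qquad u=Yx,\qquad f=\widetilde p-\yr x,\qquad w_n=h(v_n)-h(\bar v).
\]
Applying $\Pi$ to~\eqref{eq:system} and using (A2) gives the differential system
\begin{equation}
C\dot x=\alpha x-\Pi w-u-\xi+f,\qquad\dot\xi=\beta x .
\label{eq:diff}
\end{equation}
The signals $x,\xi,u,f$ take values in $\one^\perp$. The proof of Theorem~\ref{thm:main} uses only two properties of $w$, both immediate from~\eqref{eq:slope}:
\begin{equation}
w_n=0\ \text{ or }\ \sgn w_n=\sgn x_n,\qquad (w_n-w_l)(x_n-x_l)\ge0\qquad\text{for all }n,l .
\label{eq:order}
\end{equation}

\section{Global Asymptotic Synchronization Without a Gain Bound}\label{sec:main}

We first estimate the network response and construct a storage function. We then prove the synchronization condition and its converse. In Sections~\ref{sub:net} and~\ref{sub:storage}, time is measured in units of $\tau$ and admittance in units of $C/\tau$, so that $C=\tau=1$.

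\subsection{Estimates for the Electrical Network}\label{sub:net}

The first lemma compares the network with a purely inductive one, for which the currents would satisfy $\dot q=\Lambda x$. The errors are bounded through the resistive loss $D^2$ and the magnetic energy $W$. The proof is in Appendix~\ref{app:net}.

\begin{lem}\label{lem:net}
Let $x$ be continuous with values in $\one^\perp$, let $u=Yx$, and let $0<\tau_0\le1$. There are a Laplacian $\Lambda\succeq L$ and continuous signals $q,\nu$ with values in $\one^\perp$ such that
\begin{equation}
q(0)=0,\qquad\dot q=\Lambda(x-\nu).
\label{eq:qdot}
\end{equation}
Put $M=\Lambda^\dagger$. For each $T>0$ there are numbers $D,W\ge0$ such that
\begin{gather}
\int_0^Tx\T u\dd t\ge D^2+W,\qquad q(T)\T Mq(T)\le D^2+4W,\label{eq:n1}\\
\|M^{1/2}u\|_T\le D,\qquad\|M^{1/2}q\|_T\le D,\qquad\|M^{1/2}(u-q)\|_T\le\sqrt{\tau_0}\,D,\label{eq:n2}\\
\|\nu\|_T\le\frac{2\kappa D}{\sqrt{\tau_0\lambda_2}},\qquad\|(1+s)^{-1}x\|_T\le\frac{2\kappa D}{\sqrt{\lambda_2}} .\label{eq:n3}
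\end{gather}
\end{lem}

\subsection{A Storage Function for the Differential System}\label{sub:storage}

For linear $g$, one would subtract a multiple of $x\T Mq$ from the energy. For nonlinear $g$, the derivative of this term contains $w\T Mq$, which has neither a sign nor a bound. We therefore write the cross term as an integral and clip the integrand.

With $H_\rho=\exp(-\rho\Lambda/2)$, we have
\begin{equation}
a\T Mb=\int_0^\infty(H_\rho a)\T(H_\rho b)\dd\rho\qquad\text{for }a,b\in\one^\perp .
\label{eq:heat}
\end{equation}
Fix $\delta>0$, and define
\[
k(\rho)=\frac{2\exp(-\lambda_2\rho/4)}{\delta\sqrt\rho},\qquad
P=\int_0^\infty k(\rho)H_\rho^2\dd\rho=\frac{2\sqrt\pi}\delta\Big(\Lambda+\frac{\lambda_2}4I\Big)^{-1/2},\qquad
\epsilon=\frac{4\sqrt\pi}{\delta\sqrt{\lambda_2}} .
\]
The matrix $P$ is symmetric and entrywise nonnegative, has row sums $\epsilon$, commutes with $\Lambda$, and satisfies $0\preceq P\preceq\epsilon I$. Since $P\Lambda P\preceq(4\pi/\delta^2)I$,
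\begin{equation}
|a\T Pb|\le\frac4\delta\,\|M^{1/2}a\|\,\|b\|\qquad\text{for }a\in\one^\perp .
\label{eq:P}
\end{equation}

For scalars $a,b$ and $k>0$, the clipped product is
\[
\Psi_k(a,b)=\sgn(ab)\,\frac{k^2a^2-(k|a|-|b|)_+^2}{2k} .
\]
It satisfies $|\Psi_k|\le ka^2/2$. It is continuously differentiable on $\mathbb R^2$, with
\begin{equation}
\partial_a\Psi_k=\sgn(b)\min\{k|a|,|b|\},\qquad
\partial_b\Psi_k=a-\sgn(a)\,\frac{|\partial_a\Psi_k|}k .
\label{eq:partials}
\end{equation}
For $x,b\in\one^\perp$, let $\chi_\rho\in\mathbb R^N$ have entries $\partial_a\Psi_{k(\rho)}\big((H_\rho x)_n,(H_\rho b)_n\big)$, and set
\[
\psi(x,b)=\int_0^\infty\sum_{n=1}^N\Psi_{k(\rho)}\big((H_\rho x)_n,(H_\rho b)_n\big)\dd\rho,\qquad
d=\Pi\int_0^\infty H_\rho\chi_\rho\dd\rho,\qquad
\zeta=\Big(\int_0^\infty\|\chi_\rho\|^2\dd\rho\Big)^{1/2}.
\]
We have $|\partial_a\Psi_k|\le|b|$ and $|\partial_b\Psi_k|\le|a|$, and $H_\rho$ decays exponentially on $\one^\perp$. Hence these integrals converge, and $\psi$ may be differentiated under the integral sign.

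\begin{lem}\label{lem:psi}
The following statements hold.
\begin{enumerate}
\item[(i)] $|\psi(x,b)|\le\frac\epsilon2\|x\|^2$.
\item[(ii)] $\|d\|\le\epsilon\|x\|$ and $|d|\le S|x|$, where $S=P+\frac\epsilon N\one\one\T$.
\item[(iii)] $d\T(a-b)\le\zeta\|M^{1/2}a\|-\zeta^2$ for every $a\in\one^\perp$.
\item[(iv)] If $x(t),b(t)$ are $C^1$ curves in $\one^\perp$ and $\dot b=\Lambda\hat x$ with $\hat x\in\one^\perp$, then
\[
\frac{\mathrm d}{\mathrm dt}\psi(x,b)\ge d\T\dot x+x\T\hat x-\delta\zeta\|\hat x\| .
\]
\end{enumerate}
\end{lem}

\begin{IEEEproof}
(i) The bound on $\Psi_k$ gives $|\psi|\le\frac12x\T Px$.

(ii) By~\eqref{eq:partials} and nonnegativity of $H_\rho$, we have $|\chi_\rho|\le k(\rho)H_\rho|x|$. Thus $d_0=\int_0^\infty H_\rho\chi_\rho\dd\rho$ satisfies $|d_0|\le P|x|$. It follows that $\|d_0\|\le\epsilon\|x\|$ and $|\one\T d_0|\le\epsilon\one\T|x|$. Both claims follow from $d=\Pi d_0$.

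(iii) Each entry of $\chi_\rho$ lies between zero and the corresponding entry of $H_\rho b$. Therefore $d\T b=\int_0^\infty\chi_\rho\T H_\rho b\dd\rho\ge\zeta^2$. The Cauchy--Schwarz inequality and~\eqref{eq:heat} give $d\T a\le\zeta\|M^{1/2}a\|$.

(iv) Differentiation in the first argument gives $d\T\dot x$. By~\eqref{eq:partials}, differentiation in the second gives at least
\[
\int_0^\infty(H_\rho x)\T H_\rho\Lambda\hat x\dd\rho-\zeta\Big(\int_0^\infty k(\rho)^{-2}\|H_\rho\Lambda\hat x\|^2\dd\rho\Big)^{1/2}.
\]
The first integral equals $x\T\hat x$ by~\eqref{eq:heat}. The second is at most $\delta^2\|\hat x\|^2$, because each nonzero eigenvalue $\lambda$ of $\Lambda$ is at least $\lambda_2$, and
\[
\int_0^\infty k(\rho)^{-2}\lambda^2\exp(-\lambda\rho)\dd\rho=\frac{\delta^2}4\,\frac{\lambda^2}{(\lambda-\lambda_2/2)^2}\le\delta^2 .
\]
\end{IEEEproof}

The entrywise bound in (ii) allows the nonlinear term to be discarded.

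\begin{lem}\label{lem:mult}
Let $\epsilon\le\frac14$ and $0\le c\le1$. If $x\in\one^\perp$ and $w$ satisfy~\eqref{eq:order}, then the vector $\mu=x-Px-cd$ satisfies $w\T\mu\ge0$.
\end{lem}

\begin{IEEEproof}
For all $n,l$,
\[
(w_nx_l)_++(w_lx_n)_+\le w_nx_n+w_lx_l .
\]
Indeed, if $x_nx_l\le0$, the left side vanishes and the right side is nonnegative. Otherwise the left side is $w_nx_l+w_lx_n$, and the inequality is the second part of~\eqref{eq:order}. The matrix $S$ is symmetric and nonnegative, its row sums are $2\epsilon$, and $Sx=Px$. Hence
\[
w\T Px+c\,w\T d\le w\T Sx+|w|\T S|x|
=\sum_{n,l}S_{nl}\big[(w_nx_l)_++(w_lx_n)_+\big]\le4\epsilon\,w\T x\le w\T x .
\]
\end{IEEEproof}

Along a solution of~\eqref{eq:diff}, take $q,\nu$ from Lemma~\ref{lem:net}, and define
\[
U=\frac12x\T(I-P)x+\frac1{2\beta}\xi\T(I-P)\xi-c\,\psi(x,q-\xi),\qquad
\hat x=x-\nu-\beta Mx .
\]
Terms containing $\xi$ are omitted if $\beta=0$. The current drawn from the capacitors is $u+\xi$, but $\xi$ enters $\psi$ with the opposite sign. This choice eliminates $\xi$, which is not damped directly, from the following estimate.

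\begin{lem}\label{lem:master}
Let $\epsilon\le\frac14$ and $0<c\le1$. Then $U\ge\frac14\|x\|^2+\frac1{4\beta}\|\xi\|^2$. For each $T>0$, with $X=\|x\|_T$,
\begin{align}
U(T)-U(0)\le{}&-(c-\alpha-2\alpha\epsilon)X^2-\Big(1-c-\frac\epsilon2\Big)D^2+\mathcal R+2X\|f\|_T\nonumber\\
&+c\Big(X\|x-\hat x\|_T+\delta D\|\hat x\|_T+\frac{\delta^2}4\|\hat x\|_T^2\Big),
\label{eq:master}
\end{align}
where $\mathcal R=\int_0^T\big[(u-q)\T Px+q\T P\nu\big]\dd t$.
\end{lem}

\begin{IEEEproof}
The lower bound follows from $P\preceq\epsilon I$ and Lemma~\ref{lem:psi}(i). Put $b=q-\xi$, so that $\dot b=\Lambda\hat x$. Lemma~\ref{lem:psi}(iv) gives
\[
\dot U\le\mu\T\dot x+\xi\T(I-P)x-c\,x\T\hat x+c\delta\zeta\|\hat x\| .
\]
Substitute~\eqref{eq:diff}. Since $\mu\in\one^\perp$, Lemma~\ref{lem:mult} gives $\mu\T\Pi w\ge0$. The two terms $\pm\xi\T(I-P)x$ cancel, which leaves
\[
\dot U\le\alpha\mu\T x-x\T u+u\T Px+c\,d\T(u+\xi)+\mu\T f-c\,x\T\hat x+c\delta\zeta\|\hat x\| .
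\]
By Lemma~\ref{lem:psi}(ii), $\|\mu\|\le(1+2\epsilon)\|x\|\le2\|x\|$. Since $u+\xi=(u+q)-b$, Lemma~\ref{lem:psi}(iii) and~\eqref{eq:n2} give
\[
\int_0^Td\T(u+\xi)\dd t\le2ZD-Z^2,\qquad Z:=\|\zeta\|_T .
\]
By~\eqref{eq:qdot}, $x=M\dot q+\nu$. Together with~\eqref{eq:n1}, this yields
\[
\int_0^Tu\T Px\dd t=\mathcal R+\frac12q(T)\T PMq(T)\le\mathcal R+\frac\epsilon2D^2+W .
\]
Now integrate the bound on $\dot U$, using the first inequality in~\eqref{eq:n1} and $\int_0^Tx\T\hat x\dd t\ge X^2-X\|x-\hat x\|_T$. The terms that contain $Z$ are $c$ times
\[
2ZD-Z^2+\delta Z\|\hat x\|_T\le\Big(D+\frac\delta2\|\hat x\|_T\Big)^2 ,
\]
and~\eqref{eq:master} follows.
\end{IEEEproof}

\subsection{Sufficient Condition for Global Asymptotic Synchronization}

We state the main result in the original units.

\begin{thm}\label{thm:main}
Consider $N$ identical circuits satisfying~\eqref{eq:yosc} and~\eqref{eq:slope}, coupled through a network satisfying (A1) and (A2). Suppose that
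\begin{equation}
\alpha\tau<C .
\label{eq:crit}
\end{equation}
Put $m=1-\alpha\tau/C$, $\delta=m/20$, and $\gamma=\|(1+\tau s)\yr\|_\infty$. If
\begin{equation}
\lambda_2\ge\lambda^\star:=\max\left\{\frac{1024\,\kappa^2C}{\delta^8\tau},\ \frac{\beta\tau}\delta,\ \frac{16\,\kappa^2\gamma^2\tau}{\delta^2C}\right\},
\label{eq:threshold}
\end{equation}
then the circuits synchronize in the sense of~\eqref{eq:sync}. Moreover,
\begin{equation}
\|\widetilde v\|_{\mathcal L_2}\le\frac{8\tau}{C-\alpha\tau}\,\|\widetilde p\|_{\mathcal L_2}+\eta ,
\label{eq:gain}
\end{equation}
where the finite constant $\eta$ depends on the solution only through $\widetilde v(0)$ and $\Pi i_{\mathrm L}(0)$.
\end{thm}

The number $\lambda^\star$ involves neither $N$, nor the topology, nor the largest Laplacian eigenvalue, and it involves $g$ only through $\alpha$.

For comparison with~\eqref{eq:old}, take uniform $RL$ lines with time constant $\tau$. As $\lambda\to\infty$, the admittance $\yosc(\jw)+\lambda/(1+\jw\tau)$ is real at a frequency $\omega\sim\sqrt{\lambda/(C\tau)}$, and its value there tends to $G+C/\tau$. At strong coupling, \eqref{eq:old} therefore requires $|g'|\le G+C/\tau$, whereas~\eqref{eq:crit} restricts only the negative slopes. A loop transformation does not help when the slope is unbounded. The circle criterion would then require $\re[\yr(\jw)+\lambda/(1+\jw\tau)]\ge\alpha$, which fails at high frequency whenever $\alpha>0$.

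\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Choose units with $C=\tau=1$, so that $\alpha=1-m$. Take
\[
c=1-\frac m2,\qquad\tau_0=\frac{\delta^4}{16} .
\]
Then $c-\alpha=1-c=m/2$. Since $\sqrt{\lambda_2}\ge32\kappa/\delta^4$, we have $\epsilon\le\delta/4$, so Lemma~\ref{lem:master} applies. Also, \eqref{eq:n3} gives $\|\nu\|_T\le\delta^2D/4$. By~\eqref{eq:P} and~\eqref{eq:n2},
\[
\mathcal R\le\frac4\delta\big(\sqrt{\tau_0}\,DX+D\|\nu\|_T\big)\le\delta XD+\delta D^2 .
\]
The other two entries of~\eqref{eq:threshold}, with~\eqref{eq:parseval} and~\eqref{eq:n3}, give
\[
\|x-\hat x\|_T\le\|\nu\|_T+\frac\beta{\lambda_2}X\le\delta(X+D),\qquad
\|\yr x\|_T\le\frac{2\kappa\gamma D}{\sqrt{\lambda_2}}\le\frac\delta2D .
\]
Write $\Sigma=X^2+D^2$. These bounds imply
\[
2\alpha\epsilon X^2+\frac\epsilon2D^2+\mathcal R+2X\|\yr x\|_T+X\|x-\hat x\|_T
\le\delta\Big(\frac32X^2+3XD+\frac98D^2\Big)\le3\delta\Sigma .
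\]
Since $\delta\le1/20$, we have $\|\hat x\|_T\le\frac32\sqrt\Sigma$, and hence $\delta D\|\hat x\|_T+\frac{\delta^2}4\|\hat x\|_T^2\le2\delta\Sigma$. As $5\delta=m/4$, inequality~\eqref{eq:master} becomes
\begin{equation}
U(T)+\frac m4(X^2+D^2)\le U(0)+2X\|\widetilde p\|_T .
\label{eq:final}
\end{equation}
Thus $X\le\frac8m\|\widetilde p\|_{\mathcal L_2}+2\sqrt{U(0)/m}$ for all $T$. Since $q(0)=0$, this is~\eqref{eq:gain} in the original units.

It remains to prove convergence. We have shown that $x\in\mathcal L_2$, so $u,f\in\mathcal L_2$. By~\eqref{eq:final}, $U$ is bounded, and so is $\xi$. Because $x\T w\ge0$,
\[
\frac12\frac{\mathrm d}{\mathrm dt}\|x\|^2\le\alpha\|x\|^2+\|x\|\,\|f-u\|+\|x\|\,\|\xi\| .
\]
The right side is nonnegative, and its integral over $[t-1,t]$ tends to zero. The minimum of $\|x\|^2$ over this interval also tends to zero. Integrating from a minimizing time up to $t$ shows that $x(t)\to0$.
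\end{IEEEproof}

\subsection{Necessity of the Bound on the Line Time Constants}

The next result shows that strong coupling cannot compensate for slow lines. It holds for each fixed odd nonlinearity that is smooth near the origin and has its least slope there.

\begin{thm}\label{thm:sharp}
Let $g$ be odd and locally Lipschitz, and let it be $C^1$ near zero with $g'(0)=-(G+\alpha)$. Join two unforced circuits by one branch of impedance $R(1+\tau s)$, so that $\lambda_2=2/R$. The circuits fail to synchronize in each of the following cases:
\begin{enumerate}
\item[(i)] $\alpha\tau>C$ and $\lambda_2$ is sufficiently large;
\item[(ii)] $\alpha\tau\ge C$, $\yr=0$, $\beta>0$, and $\lambda_2>0$ is arbitrary.
\end{enumerate}
\end{thm}

\begin{IEEEproof}
Since $g$ is odd, the set on which the two circuits have opposite states is invariant. Write $v_1=-v_2=x$ on this set, and realize $\yr$ minimally. The dynamics are
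\begin{equation}
C\dot x=-Gx-g(x)-\xi-\yr x-u,\qquad\dot\xi=\beta x,\qquad\tau\dot u=-u+\lambda_2x ,
\label{eq:anti}
\end{equation}
with $\xi$ omitted if $\beta=0$. Suppose that $x\to0$. Then $u$ and the state of $\yr$ tend to zero. Integrating the first equation gives $\int_t^{t+1}\xi\to0$, and $\dot\xi\to0$, so $\xi\to0$. Hence a solution of~\eqref{eq:anti} satisfies~\eqref{eq:sync} only if it converges to the origin.

Every root in $\re s>0$ of
\begin{equation}
C\tau s^2+(C-\alpha\tau)s+\lambda_2+\Big[(1+\tau s)\Big(\frac\beta s+\yr(s)\Big)-\alpha\Big]=0
\label{eq:char}
\end{equation}
is an eigenvalue of the linearization at the origin. We show that such a root exists.

In case (i), the bracket is independent of $\lambda_2$ and bounded for large $|s|$. The quadratic before it has a root whose real part is $a=(\alpha\tau-C)/(2C\tau)>0$ and whose imaginary part grows like $\sqrt{\lambda_2}$. On the circle of radius $a/2$ about this root, the modulus of the quadratic tends to infinity with $\lambda_2$. Rouch\'e's theorem gives a root of~\eqref{eq:char} inside the circle.

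In case (ii), multiplying~\eqref{eq:char} by $s$ gives the cubic
\[
C\tau s^3+(C-\alpha\tau)s^2+(\lambda_2-\alpha+\beta\tau)s+\beta .
\]
It has a negative real root, and the sum of its roots is nonnegative. Some root therefore has positive real part.

By the center-stable manifold theorem~\cite[Theorem~III.7]{Shub}, all solutions that stay near the origin lie on a $C^1$ manifold of positive codimension. The backward flow is locally Lipschitz wherever it is defined. The initial states of~\eqref{eq:anti} that converge to the origin thus form a countable union of null sets, and almost every solution of~\eqref{eq:anti} violates~\eqref{eq:sync}.
\end{IEEEproof}

\section{Global Asymptotic Synchronization With a Gain Bound}\label{sec:finite}

When the gain is finite, the small-gain argument of~\cite{DJDH} extends to nonuniform lines at little cost. We replace diagonalization by a bound on the numerical range, a device used for linear networks in~\cite{LV,WCQ}. Define
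\[
\mathcal K(\omega)=\big\{\lambda y:\ \lambda\ge\lambda_2,\ y\in\operatorname{conv}\{R_e/z_e(\jw)\}_e\big\} .
\]

\begin{thm}\label{thm:finite}
In addition to the assumptions of Section~\ref{sec:model}, let $\yosc$ be positive real, and let $g$ be Lipschitz with constant $\sigma$. The circuits synchronize if
\begin{equation}
\sigma':=\inf_{\omega>0}\ \inf_{y\in\mathcal K(\omega)}|\yosc(\jw)+y|>\sigma .
\label{eq:finite}
\end{equation}
\end{thm}

For uniform lines, $\mathcal K(\omega)$ is a ray, and~\eqref{eq:finite} is~\eqref{eq:old} imposed uniformly over $\lambda\ge\lambda_2$.

\begin{IEEEproof}
Let $x\in\one^\perp$ be a complex unit vector of terminal voltages at a frequency $s$ with $\re s\ge0$, and let $\phi$ be the resulting node potentials. Then
\[
x^*Yx=\sum_e\frac{R_e}{z_e}\cdot\frac{|(B\T\phi)_e|^2}{R_e},\qquad
\sum_e\frac{|(B\T\phi)_e|^2}{R_e}\ge\lambda_2 ,
\]
where the inequality comes from~\eqref{eq:dirichlet}. Hence $x^*Y(\jw)x\in\mathcal K(\omega)$.

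Let $\mathcal Y$ be the restriction of $\yosc I+Y$ to $\one^\perp$. We obtain $\|\mathcal Y(\jw)x\|\ge|x^*\mathcal Y(\jw)x|\ge\sigma'$ for $\omega\ne0$. For $\re s>0$, the Hermitian part of $\mathcal Y(s)$ is positive definite. Thus $\mathcal Y^{-1}$ is stable with gain at most $1/\sigma'$, and it is strictly proper because $C>0$. If $\beta>0$, then $\mathcal Y^{-1}/s$ is also stable, since $s\mathcal Y(s)\to\beta I$ as $s\to0$.

Projecting~\eqref{eq:system} therefore gives $\widetilde v=\mathcal Y^{-1}(\widetilde p-\Pi g(v))+v_0$, where $v_0$ decays exponentially. Since $\|\Pi g(v)\|\le\|g(v)-g(\bar v)\one\|\le\sigma\|\widetilde v\|$,
\[
(1-\sigma/\sigma')\|\widetilde v\|_T\le\|\widetilde p\|_T/\sigma'+\|v_0\|_T .
\]
So $\widetilde v$ and $\Pi g(v)$ belong to $\mathcal L_2$. The response of a stable strictly proper system to an $\mathcal L_2$ input tends to zero, which proves~\eqref{eq:sync}.
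\end{IEEEproof}

\begin{cor}\label{cor:finite}
Let all branches be series $RL$ branches, let $\yr=0$, and let $g$ be Lipschitz with constant $\sigma>G\ge0$. Put $\alpha=\sigma-G$ and suppose that $m=1-\alpha\tau/C>0$. The circuits synchronize if
\[
\lambda_2>\alpha(1+\tau^2\omega_\star^2),\qquad\omega_\star=\frac\sigma{mC}+\sqrt{\frac\beta{mC}} .
\]
\end{cor}

\begin{IEEEproof}
The hypotheses persist when $\sigma$ is slightly increased. It is therefore enough to exclude $|\yosc(\jw)+y|\le\sigma$ for $\omega>0$ and $y\in\mathcal K(\omega)$. Every such $y$ satisfies
\[
\re y\ge\frac{\lambda_2}{1+\omega^2\tau^2},\qquad-\im y\le\omega\tau\re y .
\]
If $|\yosc(\jw)+y|\le\sigma$, the real part gives $\re y\le\alpha$, so $\omega>\omega_\star$. The imaginary part then gives $mC\omega-\beta/\omega\le\sigma$, so $\omega\le\omega_\star$. This is a contradiction.
\end{IEEEproof}

As $\tau\to0$, the bound reduces to the familiar resistive condition $\lambda_2>\alpha$.

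\section{Case Studies}\label{sec:cases}

We now apply the results to the three circuits discussed in~\cite{DJDH}.

\subsection{Van der Pol and Dead-Zone Oscillators}

These circuits have $\yosc=Cs+G+\beta/s$ with $\beta>0$, and $g(v)=-g_1v+\varphi(v)$ with $g_1>G\ge0$. The function $\varphi$ is a positive multiple of $v^3$ or an odd nondecreasing piecewise linear dead zone. In both cases, \eqref{eq:slope} holds with $\alpha=g_1-G$.

\begin{cor}\label{cor:iff}
For these oscillators and any $\tau>0$, the following statements are equivalent:
\begin{enumerate}
\item[(i)] $\tau<C/(g_1-G)$.
\item[(ii)] There is a finite $\lambda^\star$ such that the oscillators synchronize in every connected network of series $RL$ branches, of any size, that has no shunt branches, time constants at most $\tau$, and $\lambda_2\ge\lambda^\star$.
\item[(iii)] For some $R>0$, two oscillators joined by the impedance $R(1+\tau s)$ synchronize.
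\end{enumerate}
\end{cor}

\begin{IEEEproof}
Theorem~\ref{thm:main} gives (i)$\Rightarrow$(ii). Taking $R$ small gives (ii)$\Rightarrow$(iii). Theorem~\ref{thm:sharp}(ii) gives (iii)$\Rightarrow$(i).
\end{IEEEproof}

The first entry of~\eqref{eq:threshold} exceeds $10^{13}C/\tau$, so it is not a design value. Lemma~\ref{lem:master} gives much smaller constants when its parameters are fitted to the case at hand.

\begin{cor}\label{cor:uniform}
Let $\yr=0$, let $g$ satisfy~\eqref{eq:slope} with $\alpha\tau\le C/4$, and let every branch have impedance $R_e(1+\tau s)$. The circuits synchronize if $\lambda_2\ge\max\{10^4C/\tau,\ 100\beta\tau\}$.
\end{cor}

\begin{IEEEproof}
Normalize $C=\tau=1$, and take $\tau_0=1$ and $c=\delta=\frac12$. Then $\epsilon\le\frac17$. The construction in Appendix~\ref{app:net} gives $q=u$ and $\nu=Mu$. By~\eqref{eq:n2}, $\mathcal R\le\epsilon D^2$ and $\|x-\hat x\|_T\le(X+D)/100$. The second line of~\eqref{eq:master} is then at most $0.04X^2+0.26XD+0.01D^2$, and the first is at most $-\frac5{28}X^2-\frac27D^2+2X\|\widetilde p\|_T$. Hence
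\[
U(T)-U(0)\le-0.13(X-D)^2-0.14D^2+2X\|\widetilde p\|_T .
\]
The quadratic form is negative definite, and the proof ends as it does after~\eqref{eq:final}.
\end{IEEEproof}

\subsection{Chua's Circuit}

The linear part of Chua's circuit is a capacitor $C_{\mathrm a}$ in parallel with the series connection of a resistor $R$ and an $L_{\mathrm b}C_{\mathrm b}$ tank. It has the form~\eqref{eq:yosc} with
\[
C=C_{\mathrm a},\qquad G=\frac1R,\qquad\beta=0,\qquad
\yr(s)=-\frac{L_{\mathrm b}s/R}{RL_{\mathrm b}C_{\mathrm b}s^2+L_{\mathrm b}s+R} .
\]
The parameters in~\cite{DJDH} give $C=1/9$~F and $G=0.7$~S, and the odd function $g$ has least slope $-0.8$~S at the origin. Thus $\alpha=0.1$~S, and the critical time constant is $C/\alpha=10/9$~s. By Theorem~\ref{thm:main}, every connected $RL$ network without shunt branches whose time constants lie below this value synchronizes the circuits once its impedances are scaled down sufficiently. By Theorem~\ref{thm:sharp}(i), two circuits joined by a line with a larger time constant fail to synchronize at all sufficiently strong couplings.

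\section{Concluding Remarks and Open Questions}\label{sec:end}

For strongly coupled networks of lossy resistive-inductive lines, global synchronization requires neither a finite gain nor uniform lines. It suffices that the line time constants stay below $C/\alpha$, and for Van der Pol and dead-zone oscillators this bound is exact over the class of $RL$ networks.

The smallest valid threshold in Theorem~\ref{thm:main} is unknown, and we do not expect the factor $m^{-8}$ to be optimal. Capacitive branches and circuits with lossless series resonances fall outside our assumptions. Circuits with different nonlinearities are also open, since Lemma~\ref{lem:mult} relies on all circuits sharing the same function $g$.

\appendices

\section{Stability of the Network Transfer Functions}\label{app:stable}

By (A1) and the minimum principle, $\re z_e(s)\ge R_e$ for $\re s\ge0$. Each $1/z_e$ is therefore proper and stable, with positive real part on the closed right half-plane. Let $Y_{\mathcal{II}}$ and $Y_{\mathcal{IN}}$ be the blocks of the nodal admittance matrix whose rows belong to the interior nodes other than ground. By connectivity, $Y_{\mathcal{II}}(s)$ has a positive definite Hermitian part for $\re s\ge0$, and so is invertible there.

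Consequently, the map $-Y_{\mathcal{II}}^{-1}Y_{\mathcal{IN}}$ from terminal voltages to interior potentials is stable. For real $s>0$, it is a submatrix of a harmonic extension matrix. It is thus bounded as $s\to+\infty$, and hence proper. The maps to the branch currents, and the matrix $Y$, are then proper and stable as well. Invertibility of $Y_{\mathcal{II}}$ also shows that the network, with minimally realized branches and grounded terminals, has no natural frequency in $\re s\ge0$.

\section{Proof of Lemma~\ref{lem:net}}\label{app:net}

Drive the network from rest with the terminal voltages $x$. Let $\phi$ be the node potentials, including the zero potential of ground if there are shunt branches, and let $J$ be the branch currents. These signals are continuous, and
\[
(B\T\phi)_e=\ell_e\dot J_e+r_eJ_e .
\]
If $\ell_e>0$, then $J_e$ is $C^1$ and $J_e(0)=0$. If $\ell_e=0$, the derivative term is absent.

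The vector $BJ$ equals $u$ at the boundary nodes and vanishes at the interior nodes. This includes ground, because the entries of $BJ$ sum to zero and $\one\T u=0$ by (A2). Put
\[
D^2=\sum_eR_e\|J_e\|_T^2,\qquad W=\frac12\sum_e\ell_eJ_e(T)^2 .
\]
Since $x\T u=\sum_eJ_e(B\T\phi)_e$, the first inequality in~\eqref{eq:n1} follows from~\eqref{eq:parseval} and (A1).

\emph{Auxiliary currents.} Let $\tau_e=\ell_e/R_e$ and $\theta_e=\max\{\tau_e,\tau_0\}\le1$, and define
\[
K_e=\frac{1+\tau_es}{1+\theta_es}\,J_e .
\]
The map from $(B\T\phi)_e$ to $K_e$ is strictly proper, so $K_e$ is $C^1$ and $K_e(0)=0$. By~\eqref{eq:parseval},
\begin{equation}
\|K_e\|_T\le\|J_e\|_T,\qquad\|J_e-K_e\|_T\le\|J_e\|_T ,
\label{eq:K}
\end{equation}
and $K_e=J_e$ unless $\theta_e=\tau_0$.

Let $\Lambda$ and $E$ be the Kron reduction and the harmonic extension matrix of $B\diag\big(1/(R_e\theta_e)\big)B\T$. Since $\theta_e\le1$, we have $\Lambda\succeq L$. For any branch vector $F$ and any $a\in\mathbb R^N$, the Cauchy--Schwarz inequality gives
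\[
(a\T E\T BF)^2\le a\T\Lambda a\,\sum_eR_e\theta_eF_e^2 .
\]
Taking $a=\one$ and then $a=ME\T BF$ shows that
\begin{equation}
E\T BF\in\one^\perp,\qquad\|M^{1/2}E\T BF\|^2\le\sum_eR_e\theta_eF_e^2 .
\label{eq:thomson}
\end{equation}
Define $q=E\T BK$, and note that $u=E\T BJ$. Applying~\eqref{eq:thomson} to $J$, $K$, and $J-K$, and using~\eqref{eq:K}, proves~\eqref{eq:n2}.

\emph{The value at time $T$.} We have
\[
\theta_eK_e=\tau_eJ_e+\frac{\theta_e-\tau_e}{1+\theta_es}\,J_e .
\]
The impulse response of the last filter has squared $\mathcal L_2$ norm at most $\theta_e/2$. Hence
\[
\theta_e^2K_e(T)^2\le2\tau_e^2J_e(T)^2+\theta_e\|J_e\|_T^2 .
\]
Multiply by $R_e/\theta_e$, use $\tau_e\le\theta_e$, and sum over $e$. With~\eqref{eq:thomson}, this gives the second inequality in~\eqref{eq:n1}.

\emph{The equation for $q$.} The definition of $K_e$ implies
\[
R_e\theta_e\dot K_e=(B\T\phi)_e-V_e,\qquad V_e:=r_eJ_e-R_e(J_e-K_e) .
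\]
By (A1) and~\eqref{eq:K}, $\|V_e\|_T\le2\kappa R_e\|J_e\|_T$. Put $F_e=V_e/(R_e\theta_e)$ and $\nu=ME\T BF$. The identity in~\eqref{eq:dirichlet} gives $\dot q=\Lambda x-E\T BF=\Lambda(x-\nu)$, which is~\eqref{eq:qdot}. Since $M\preceq I/\lambda_2$, inequality~\eqref{eq:thomson} yields
\[
\lambda_2\|\nu\|_T^2\le\sum_e\frac{\|V_e\|_T^2}{R_e\theta_e}\le\frac{4\kappa^2}{\tau_0}D^2 .
\]

\emph{The filtered voltage.} By (A1), $\|z_e/(1+s)\|_\infty\le\ell_e+\kappa R_e\le2\kappa R_e$. The vector $(1+s)^{-1}\phi$ has boundary part $(1+s)^{-1}x$, so the inequality in~\eqref{eq:dirichlet} gives
\[
\lambda_2\|(1+s)^{-1}x\|_T^2\le\sum_e\frac1{R_e}\Big\|\frac{z_e}{1+s}J_e\Big\|_T^2\le4\kappa^2D^2 .
\]
The last two bounds are~\eqref{eq:n3}.\hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{DJDH} S.~V. Dhople, B.~B. Johnson, F.~D\"orfler, and A.~Hamadeh, ``Synchronization of nonlinear circuits in dynamic electrical networks with general topologies,'' \emph{IEEE Trans. Circuits Syst. I}, vol.~61, no.~9, pp.~2677--2690, 2014. Statement numbers refer to arXiv:1310.4550.

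\bibitem{JDHK} B.~B. Johnson, S.~V. Dhople, A.~O. Hamadeh, and P.~T. Krein, ``Synchronization of nonlinear oscillators in an LTI electrical power network,'' \emph{IEEE Trans. Circuits Syst. I}, vol.~61, no.~3, 2014.

\bibitem{StanSepulchre} G.-B. Stan and R.~Sepulchre, ``Analysis of interconnected oscillators by dissipativity theory,'' \emph{IEEE Trans. Autom. Control}, vol.~52, no.~2, 2007.

\bibitem{SAS} L.~Scardovi, M.~Arcak, and E.~D. Sontag, ``Synchronization of interconnected systems with applications to biochemical networks: An input-output approach,'' \emph{IEEE Trans. Autom. Control}, vol.~55, no.~6, pp.~1367--1379, 2010.

\bibitem{Su} Y.~Su, J.~Carrasco, I.~Esnaola, and L.~Su, ``Distributed synchronisation of heterogeneous dynamical networks with nonlinear diffusive couplings,'' arXiv:2605.17538, 2026.

\bibitem{Sinha16} M.~Sinha, F.~D\"orfler, B.~B. Johnson, and S.~V. Dhople, ``Synchronization of Li\'enard-type oscillators in uniform electrical networks,'' in \emph{Proc. American Control Conf.}, 2016.

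\bibitem{Sinha18} M.~Sinha, F.~D\"orfler, B.~B. Johnson, and S.~V. Dhople, ``Synchronization of Li\'enard-type oscillators in heterogenous electrical networks,'' in \emph{Proc. Indian Control Conf.}, 2018.

\bibitem{THM} L.~A.~B. T\^orres, J.~P. Hespanha, and J.~Moehlis, ``Synchronization of identical oscillators coupled through a symmetric network with dynamics: A constructive approach with applications to parallel operation of inverters,'' \emph{IEEE Trans. Autom. Control}, vol.~60, no.~12, 2015.

\bibitem{Gross} D.~Gro\ss, M.~Colombino, J.-S. Brouillon, and F.~D\"orfler, ``The effect of transmission-line dynamics on grid-forming dispatchable virtual oscillator control,'' arXiv:1802.08881, 2018.

\bibitem{Tuna} S.~E. Tuna, ``Synchronization of linear oscillators coupled through dynamic networks with interior nodes,'' arXiv:1906.08572, 2019.

\bibitem{WCQ} D.~Wang, W.~Chen, and L.~Qiu, ``Synchronization of diverse agents via phase analysis,'' arXiv:2211.04261, 2022.

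\bibitem{Kron} F.~D\"orfler and F.~Bullo, ``Kron reduction of graphs with applications to electrical networks,'' \emph{IEEE Trans. Circuits Syst. I}, vol.~60, no.~1, pp.~150--163, 2013.

\bibitem{HZ} A.~Haraux and E.~Zuazua, ``Decay estimates for some semilinear damped hyperbolic problems,'' \emph{Arch. Rational Mech. Anal.}, vol.~100, 1988.

\bibitem{Hillen} T.~Hillen, ``Qualitative analysis of semilinear Cattaneo equations,'' \emph{Math. Models Methods Appl. Sci.}, vol.~8, 1998.

\bibitem{WB} J.~C. Willems and R.~W. Brockett, ``Some new rearrangement inequalities having application in stability analysis,'' \emph{IEEE Trans. Autom. Control}, vol.~13, no.~5, 1968.

\bibitem{DAmato} F.~J. D'Amato, M.~A. Rotea, A.~V. Megretski, and U.~T. J\"onsson, ``New results for analysis of systems with repeated nonlinearities,'' \emph{Automatica}, vol.~37, no.~5, 2001.

\bibitem{PV} S.~Petermichl and A.~Volberg, ``Heating of the Ahlfors--Beurling operator: Weakly quasiregular maps on the plane are quasiregular,'' \emph{Duke Math. J.}, vol.~112, no.~2, 2002.

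\bibitem{Shub} M.~Shub, \emph{Global Stability of Dynamical Systems}. Springer, 1987.

\bibitem{LV} I.~Lestas and G.~Vinnicombe, ``Scalable decentralized robust stability certificates for networks of interconnected heterogeneous dynamical systems,'' \emph{IEEE Trans. Autom. Control}, vol.~51, no.~10, 2006.

\end{thebibliography}
\end{document}
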